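# The Price of Linear Feedback in Reliable Guaranteed Cost Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work bounds what can be gained in reliable guaranteed cost control by leaving the class of linear controllers. A known linear plant under state feedback has $s$ actuators whose gains may vary in time, independently, by a fraction at most $\delta<1$. One constant gain is within a factor $s$ of the optimal worst-case cost, and it is optimal if the control weighting matrix is diagonal. For $s=4^k$ we construct plants, with a coupled weight and one extra failure-free actuator, on which every linear controller, even dynamic and time-varying, loses a factor arbitrarily close to $(1+\sqrt s)^2/(4(1+\delta))$ at some initial state. A proportional-integral law shows that the constant $(1+\sqrt s)^2/4$ is exact in the limit $\delta\to0$. For constant gains, the lower bound also holds for a single known initial state and for the Gaussian mean cost. For mean costs and small $\delta$, it holds for these gains even with time-invariant failures.

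## 1 Introduction

Reliable guaranteed cost control looks for a feedback that keeps a quadratic cost below a known bound when actuators fail. Outages were treated by Veillette [13]. Yang, Wang and Soh [14] used a sector model that also covers partial degradation. Pujol, Rodellar and Rossell [7] combined this model with linear matrix inequalities (LMI) to design decentralized constant gains for interconnected polytopic systems. Their design requires the control weights to satisfy $R_i<I$, and they conclude that reliability limits the choice of these weights. These results are sufficient conditions. They do not say how far the guaranteed cost is from the best possible one, nor whether a limitation on the weights belongs to the problem or to the method.

Some related facts are known. The optimal regulator has guaranteed gain margins in each channel when the weight is diagonal [8], and may lose them otherwise [4]. Under integral quadratic constraints, linear state feedback is minimax optimal [9]. Under pointwise constraints, nonlinear feedback can succeed where linear feedback fails, both for quadratic stabilization [6] and for robust stabilization [2], [10]. Those separations do not apply here, because a constant gain always stabilizes the plants we consider, and only the cost is at stake. In two-stage robust optimization, dimension-dependent gaps for affine policies were obtained in [1]. We know of no such bound for the failure model of [7], [14].

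We pursue two goals. The first is to bound from below the cost of every linear design, however it is computed. With $s$ degradable actuators, $s$ a power of four, linear control can lose a factor arbitrarily close to $\kappa_s/(1+\delta)$, where $\delta$ is the degradation level and
$$\kappa_s=\frac{(1+\sqrt s)^2}{4}.$$
Our examples belong to the class studied in [7]. The second goal is to match this bound for a single subsystem with known matrices. The loss never exceeds $s$, and with dynamic controllers it never exceeds $(1+O(\delta^{2/3}))\kappa_s$. It disappears for diagonal weights. So what limits a linear design is the coupling in the weight, and not its size.

The number $\sqrt{\kappa_s}$ is familiar from the theory of projection constants [3], [11]. From that theory we borrow the Hadamard involution in the lower bound and the reflection argument in the upper bound. The integral action in Section 3.5 is a linear form of the idea in [12].

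We write $|x|$ for the Euclidean norm, $\|x\|_1=\sum_j|x_j|$ and $|x|_H^2=x^THx$. For a signal $f$, $\|f\|$ and $\|f\|_H$ are the $L^2$ norms of $|f|$ and $|f|_H$. The vector of ones is $\mathbf 1$, and $\mathcal E$ denotes expectation. Time integrals without limits are over $[0,\infty)$.

## 2 Problem statement

Consider the stabilizable system
$$\dot x=Ax+Bu^F,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $u^F\in\mathbb R^m$ is the input delivered in response to the command $u$.

*Failure model*

In [7], $u_j^F=\lambda_ju_j+\phi_j(u_j)$ with $|\phi_j(u_j)|\le\gamma_j|u_j|$. Rescaling the command gives $\lambda_j=1$. An actuator with $\gamma_j\ge1$ may be lost completely and cannot improve a guaranteed cost, so we delete it. We take
$$u^F=\Delta(t)u,\qquad \Delta=\operatorname{diag}(\Delta_j),\qquad|\Delta_j(t)-1|\le\gamma_j, \tag{2}$$
with $\Delta$ measurable. The first $s\ge1$ actuators are *degradable* ($\gamma_j>0$) and the others are *sound* ($\gamma_j=0$). Put $\delta=\max_j\gamma_j<1$.

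The dissipation inequality that defines reliability in [7] holds at every state, with a Lyapunov function independent of $\phi$. Hence any bound that it certifies is valid for all the failures (2). Time-invariant failures are also treated separately, in Theorem 4.

*Controllers*

A controller $\mathcal C$ is a finite-dimensional system
$$\dot\zeta=f(t,x,\zeta),\qquad u=g(t,x,\zeta),\qquad\zeta(0)=\zeta_0(x_0). \tag{3}$$
The maps $f,g$ are piecewise continuous in $t$ and locally Lipschitz in $(x,\zeta)$, uniformly on bounded time intervals. The controller is *linear* if $f,g$ are linear in $(x,\zeta)$ and $\zeta_0$ is linear. A *constant gain* is a law $u=Kx$.

*Cost function*

Given $Q>0$ and $R>0$, define
$$J(\mathcal C,x_0)=\sup_\Delta\int\big(|x|_Q^2+|u^F|_R^2\big)\,dt,\qquad J^*(x_0)=\inf_{\mathcal C}J(\mathcal C,x_0). \tag{4}$$
The cost is infinite if a solution escapes in finite time. A *plant* is the collection $(A,B,Q,R,\gamma)$.

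**Definition 1.** The *price of linearity* of a plant is
$$\inf_{\mathcal C\ \mathrm{linear}}\ \sup_{x_0\ne0}\ \frac{J(\mathcal C,x_0)}{J^*(x_0)}.$$
Its supremum over all plants with given $s$ and $\delta$ is denoted by $\rho(s,\delta)$.

Copies of (1), with a one-point polytope and zero interconnection matrices, form a system of the class in [7]. The condition $R<I$ can be met by scaling $Q$ and $R$ together, which changes no ratio of costs. Thus our lower bounds apply to any linear design for that class.

## 3 Main results

### 3.1 Instrumental tools

Define
$$\Gamma=\operatorname{diag}(\gamma_j),\quad\bar\Delta=I-\Gamma^2,\quad\Theta=\Gamma^2\bar\Delta^{-1},\quad D=\operatorname{diag}(R_{jj}),\quad M=\Gamma^2D.$$
Let $\chi$ be the least number such that $|w|_R^2\le\chi|w|_D^2$ for all $w$ supported on the degradable actuators. It is the largest eigenvalue of an $s\times s$ correlation matrix. So $1\le\chi\le s$, and $\chi=1$ exactly when the leading $s\times s$ block of $R$ is diagonal.

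With $S$ ranging over the diagonal sign matrices, define the seminorm
$$\nu(v)=\max\{|w|_R:\ |w_j|\le\gamma_j|v_j|\ \text{for all }j\}=\max_S|\Gamma Sv|_R.$$
It is nondecreasing in each $|v_j|$. Averaging over $S$, and using the definition of $\chi$, we get
$$|v|_M\le\nu(v)\le\sqrt\chi\,|v|_M. \tag{5}$$

**Lemma 1 (Fast switching).** *Let $J(\mathcal C,x_0)<\infty$. Let $x$, $u$ and $v=\bar\Delta u$ be the state, command and delivered input under the constant failure $\bar\Delta$. Then*
$$J(\mathcal C,x_0)\ge\int\big(|x|_Q^2+|v|_R^2+|v|_{\Theta D}^2\big)\,dt, \tag{6}$$
$$J(\mathcal C,x_0)\ge\int\big(|x|_Q^2+|v|_R^2+(1-\delta)\nu(u)^2\big)\,dt. \tag{7}$$

**Proof.** Split $[0,T]$ into finitely many intervals. On each one, choose an admissible random matrix $\Delta$ with finitely many values and mean $\bar\Delta$. Form a deterministic failure that cycles through these values, spending time in proportion to their probabilities, and let the period tend to zero.

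The closed loop is affine in $\Delta$, and these failures converge weakly to $\bar\Delta$. By Gronwall's inequality, the state and the command converge uniformly on $[0,T]$ to $x$ and $u$. The cost on $[0,T]$ therefore tends to
$$\int_0^T\big(|x|_Q^2+|v|_R^2+\mathcal E|(\Delta-\bar\Delta)u|_R^2\big)\,dt.$$

For (6), take independent entries, equal to $1+\gamma_j$ with probability $(1-\gamma_j)/2$ and to $1-\gamma_j$ otherwise. Their means are $1-\gamma_j^2$ and their variances are $\gamma_j^2(1-\gamma_j^2)$. The last term is then $|v|_{\Theta D}^2$.

For (7), take $I+\Gamma S$ and $I-\Gamma S$ with probability $(1-\delta)/2$ each, and $I-\Gamma^2/\delta$ with probability $\delta$. The mean is $\bar\Delta$. By the parallelogram law, the last term is at least $(1-\delta)|\Gamma Su|_R^2$. Since $u$ is piecewise continuous, a step function $S(t)$ makes $\int_0^T|\Gamma Su|_R^2\,dt$ arbitrarily close to $\int_0^T\nu(u)^2dt$.

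In both cases, let $T\to\infty$. $\square$

**Lemma 2 (Sector inequality).** *Suppose that actuator $j$ receives the command $v_j/(1-\gamma_j^2)$ and delivers $v_j+e_j$. Then*
$$e_j^2\le\Theta_{jj}(v_j^2+2v_je_j). \tag{8}$$

**Proof.** If $v_j=0$, then $e_j=0$. Otherwise $e_j/v_j$ lies between $-\gamma_j/(1+\gamma_j)$ and $\gamma_j/(1-\gamma_j)$. These are the roots of $r^2-2\Theta_{jj}r-\Theta_{jj}$. $\square$

### 3.2 Riccati bounds

For $c\ge1$, put $R_c=R+c\,\Theta D$, and let $P_c>0$ be the stabilizing solution of
$$A^TP+PA+Q-PBR_c^{-1}B^TP=0.$$
Thus $x_0^TP_cx_0$ is the optimal failure-free cost with control weight $R_c$. The upper bound below is a multiplier argument of the usual kind; compare [13], [14].

**Theorem 1.** *The constant gain $K=-\bar\Delta^{-1}R_\chi^{-1}B^TP_\chi$ is exponentially stabilizing under all failures, and*
$$x_0^TP_1x_0\le J^*(x_0)\le J(K,x_0)\le x_0^TP_\chi x_0\le\chi\,x_0^TP_1x_0. \tag{9}$$
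*In particular, $K$ is optimal among all controllers (3) when $R$ is diagonal.*

**Proof.** The first inequality follows from (6), and the last from $R_\chi\le\chi R_1$. Put $v=-R_\chi^{-1}B^TP_\chi x$ and $u^F=v+e$. The vector $e$ is supported on the degradable actuators. The Riccati equation and (8) give
$$\frac d{dt}x^TP_\chi x+|x|_Q^2+|u^F|_R^2=|e|_R^2-\chi\big(v^T\Theta Dv+2v^T\Theta De\big)\le|e|_R^2-\chi|e|_D^2\le0.$$
This proves stability and the third inequality. $\square$

### 3.3 A lower bound for all linear controllers

All our examples have $m=s+1$ and $\gamma_1=\dots=\gamma_s=\delta$. With $\theta=\delta^2/(1-\delta^2)$, they have the form
$$A+A^T=I,\qquad B=(B_1,0),\qquad Q=\varepsilon I,\qquad R=\theta^{-1}\mathbf 1\mathbf 1^T+\varepsilon I, \tag{10}$$
where $B_1=(b_1,\dots,b_s)$ and $\varepsilon>0$ is small. One may think of $\mathbf 1^Tu^F$ as the net demand on a common supply. The sound actuator is then a buffer, which can offset the expected demand but not the failures.

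Let $\tilde v$ denote the first $s$ components of $v$ in Lemma 1. For the weight (10),
$$\nu(u)^2\ge\theta^{-1}\delta^2\Big(\sum_{j\le s}|u_j|\Big)^2=\frac{\|\tilde v\|_1^2}{1-\delta^2}.$$
Hence, whenever the cost is finite,
$$J(\mathcal C,x_0)\ge\frac1{1+\delta}\int\|\tilde v\|_1^2\,dt,\qquad\lim_{t\to\infty}e^{-At}x(t)=0. \tag{11}$$
The limit exists because $e^{-At}B_1\tilde v$ is integrable, and it is zero because $x\in L^2$.

For $s=4^k$, $k\ge1$, let $U$ be the $k$th Kronecker power of $I_4-\frac12\mathbf 1\mathbf 1^T$. It is symmetric and $U^2=I$. Its entries are $\pm1/\sqrt s$, and its diagonal entries are positive.

**Theorem 2.** *Let $s=4^k$, $0<\delta<1$ and $\eta>0$. There are a plant (10) and a static Lipschitz feedback $\mathcal N$, globally exponentially stabilizing under all failures, such that*
$$J(\mathcal N,b_j)\le1+\eta\quad(j=1,\dots,s),\qquad\frac1s\sum_{j=1}^sJ(\mathcal C,b_j)\ge\frac{\kappa_s}{1+\delta}$$
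*for every linear controller $\mathcal C$.*

**Proof.** The projection $(I+U)/2$ has rank $n=(s+\sqrt s)/2$ and diagonal entries $n/s$. Choose $B_1\in\mathbb R^{n\times s}$ with $B_1^TB_1=\frac s{2n}(I+U)$. Its columns are pairwise nonparallel unit vectors, and
$$B_1B_1^T=\tfrac snI,\qquad B_1U=B_1.$$
Take $A=I/2$.

*Linear controllers.* We may assume that the cost is finite at every $b_j$. Under the failure $\bar\Delta$, linearity gives $\tilde v(t)=V(t)x_0$ for a matrix function $V$. The vectors $b_j$ span $\mathbb R^n$, so the limit in (11) yields
$$I=-\int e^{-t/2}B_1V(t)\,dt.$$
Moreover,
$$|\operatorname{tr}(B_1V)|=|\operatorname{tr}(B_1UV)|=|\operatorname{tr}(UVB_1)|\le\frac1{\sqrt s}\sum_j\|Vb_j\|_1.$$
Taking traces and applying the Cauchy–Schwarz inequality, we obtain
$$\frac1s\sum_j\int\|V(t)b_j\|_1^2\,dt\ge\frac{n^2}s=\kappa_s. \tag{12}$$
The lower bound now follows from (11).

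*The nonlinear law.* Choose $c\in(\frac{1+\delta}2,1)$ so that the cones $C_i=\{x:(b_i^Tx)^2>c|x|^2\}$ are disjoint. Let $\psi_j:\mathbb R^n\setminus\{0\}\to[0,1]$ be smooth and homogeneous of degree zero. We require $\psi_j=0$ on the lines $\mathbb Rb_i$ with $i\ne j$, and $\psi_j=1$ outside $\bigcup_{i\ne j}C_i$. Define $\mathcal N(0)=0$ and otherwise
$$v_j=-\psi_j(x)\,b_j^Tx,\qquad u_j=\frac{v_j}{1-\delta^2}\quad(j\le s),\qquad u_{s+1}=-\sum_{j\le s}v_j.$$
This law is globally Lipschitz.

We have $\sum_j\psi_j(x)(b_j^Tx)^2\ge c|x|^2$. Inside $C_i$ the $i$th term suffices, and outside all the cones the sum is $\frac sn|x|^2$. Therefore
$$\frac d{dt}|x|^2\le\Big(1-\frac{2c}{1+\delta}\Big)|x|^2,$$
which proves exponential stability.

On the line $\mathbb Rb_j$ only the actuators $j$ and $s+1$ are active, so the line is invariant. Write $x=\xi b_j$ and $u_j^F=v_j+e_j$. Then $v_j=-\xi$ and $\mathbf 1^Tu^F=e_j$. By (8),
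$$\frac d{dt}\xi^2=-v_j^2-2v_je_j\le-\theta^{-1}(\mathbf 1^Tu^F)^2.$$
Thus $J(\mathcal N,b_j)\le1+C\varepsilon$, with $C$ independent of $\varepsilon$ by exponential stability. Take $\varepsilon$ small. $\square$

For $s=4$, the plant has three states, the vectors $b_j$ are the vertices of a regular tetrahedron, and $\kappa_4=9/4$.

**Remark 1.** Let $p\equiv1\pmod4$ be prime and $s=p+1$. Paley [5] constructed a symmetric $s\times s$ matrix with zero diagonal, other entries $\pm1$, and square $pI$. Let $U$ be this matrix divided by $\sqrt p$. The same proof, now with $n=s/2$, gives Theorem 2 with $p/4$ in place of $\kappa_s$.

### 3.4 Constant gains

Theorem 2 uses several initial states at once. The gains in [7] are constant, and their cost is finally averaged over the initial state. We show that constant gains suffer the same loss for a Gaussian average, and even when they are tuned to one known initial state. The idea is to rotate the state rapidly, so that one trajectory passes in front of all the actuators.

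For $L\in\mathbb R^{s\times n}$, put
$$\mathcal I(L,x_0)=\int\big\|Le^{(A+B_1L)t}x_0\big\|_1^2\,dt.$$

**Lemma 3.** *Let $s=4^k$ and $\eta>0$. There exist $A$ with $A+A^T=I$, a matrix $B_1$, a state $x_0$ and a piecewise constant index $j(t)$ on an interval $[0,T]$ such that:*

(i) *the Gramian $W=\int_0^Te^{-At}b_{j(t)}b_{j(t)}^Te^{-A^Tt}dt$ is invertible and $x_0^TW^{-1}x_0<1+\eta$;*

(ii) *$\mathcal I(L,x_0)>\kappa_s-\eta$ for every $L$ such that $e^{-At}e^{(A+B_1L)t}x_0\to0$.*

**Proof.** Let $\mathbb T=(\mathbb R/4\mathbb Z)^k$, with Lebesgue measure of total mass $s$. Index the degradable actuators by the subgroup $G=(\mathbb Z/4\mathbb Z)^k$. Then $U_{ij}=\beta(i-j)$ for an even function $\beta$ on $G$.

On the real space $L^2(\mathbb T)$, let $Z_\tau f=f(\cdot+\tau)$ and $\mathcal U=\sum_{j\in G}\beta(j)Z_j$. The operator $\mathcal U$ is a symmetric involution that commutes with translations. Let $h$ be the indicator of $\Omega=[0,1)^k$. Then $\mathcal Uh$ takes only the values $\pm1/\sqrt s$, and $\langle h,\mathcal Uh\rangle=1/\sqrt s$.

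Let $x_0$ be the Fourier partial sum of $(h+\mathcal Uh)/2$ of degree $d$ in each variable. As $d\to\infty$, $\langle x_0,x_0\rangle\to(1+1/\sqrt s)/2$. Fix $d$ so that $x_0\neq0$ and $s\langle x_0,x_0\rangle^2>\kappa_s-\eta$. Let $\mathcal Y$ be the space of trigonometric polynomials of degree at most $d$ in each variable that are fixed by $\mathcal U$. It is translation invariant, it contains $x_0$, and
$$\langle x_0,f\rangle=\langle h,f\rangle=\langle\mathcal Uh,f\rangle\qquad(f\in\mathcal Y). \tag{13}$$

The state space is the span $\mathcal X\subset\mathcal Y$ of the translates of $x_0$, with an orthonormal basis. Choose $\alpha\in\mathbb R^k$ with rationally independent entries. For a large parameter $\omega$, define $A$ and $b_j\in\mathcal X$ by
$$A=\tfrac12I+\omega\,\alpha\cdot\nabla,\qquad\langle b_j,f\rangle=f(j)\quad(f\in\mathcal X).$$
Then $e^{At}=e^{t/2}Z_{\omega t\alpha}$ and $\langle e^{-At}b_j,f\rangle=e^{-t/2}f(j+\omega t\alpha)$.

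By Weyl's equidistribution theorem, for every $T$,
$$\lim_{\omega\to\infty}\int_0^T\Phi(t,\omega t\alpha)\,dt=\frac1s\int_0^T\!\!\int_{\mathbb T}\Phi(t,\tau)\,d\tau\,dt. \tag{14}$$
Here $\Phi$ may be any continuous function, or such a function times the indicator of a box in $\mathbb T$.

*Proof of (i).* Let $j(t)$ be the unique $j\in G$ with $j+\omega t\alpha\in\Omega$. By (14),
$$\langle f,Wf\rangle=\int_0^Te^{-t}\sum_j(hf^2)(j+\omega t\alpha)\,dt\ \longrightarrow\ (1-e^{-T})\int_\Omega f^2.$$
The limit is positive definite on $\mathcal X$, since a nonzero trigonometric polynomial cannot vanish on $\Omega$. By (13), $\langle x_0,f\rangle^2\le\int_\Omega f^2$. Hence
$$x_0^TW^{-1}x_0=\max_{f\ne0}\frac{\langle x_0,f\rangle^2}{\langle f,Wf\rangle}$$
has a limit at most $1/(1-e^{-T})$. For a large fixed $T$, (i) holds for all large $\omega$.

*Proof of (ii).* Suppose that (ii) fails along a sequence $\omega\to\infty$, with gains $L_\omega$. Put $E=\kappa_s-\eta$ and $y_\omega(t)=e^{-At}e^{(A+B_1L_\omega)t}x_0$. The corresponding input is
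$$v_\omega=e^{t/2}L_\omega Z_{\omega t\alpha}y_\omega,\qquad\int\|v_\omega\|_1^2\,dt\le E.$$
We have $|\dot y_\omega|\le Ce^{-t/2}\|v_\omega\|_1$, with $C$ independent of $\omega$. So the functions $y_\omega$ are equicontinuous. Since each tends to zero, $|y_\omega(t)|\le C\sqrt E\,e^{-t/2}$. Along a subsequence they converge locally uniformly to a function $y$, with $y(0)=x_0$ and $y(t)\to0$.

The gains are bounded. Otherwise, along a subsequence, $\|L_\omega\|\to\infty$ and $L_\omega/\|L_\omega\|\to\bar L\ne0$. Dividing the bound on $v_\omega$ by $\|L_\omega\|^2$ and using (14), we find $\bar LZ_\tau y(t)=0$ for all $\tau$ and $t$. At $t=0$ this forces $\bar L=0$, because the translates of $x_0$ span $\mathcal X$.

We may thus assume that $L_\omega\to L$. Put $\varphi(t,\tau)=LZ_\tau y(t)\in\mathbb R^s$. By (14) and Fatou's lemma,
$$\frac1s\int e^t\int_{\mathbb T}\|\varphi\|_1^2\,d\tau\,dt\le E.$$
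Also, $\langle x_0,\dot y_\omega\rangle=\sum_j(L_\omega Z_{\omega t\alpha}y_\omega)_j\,x_0(j+\omega t\alpha)$. Integrating and using (14) again,
$$\langle x_0,x_0-y(t_1)\rangle=-\frac1s\int_0^{t_1}\sum_j\int_{\mathbb T}\varphi_j(t,\tau)\,x_0(j+\tau)\,d\tau\,dt.$$
Each function $\varphi_j(t,\cdot)$ belongs to $\mathcal Y$, because $\mathcal Uy(t)=y(t)$. By (13), we may replace $x_0$ on the right by $\mathcal Uh$, whose modulus is $1/\sqrt s$. The Cauchy–Schwarz inequality then bounds the right side by $\sqrt{E/s}$. Letting $t_1\to\infty$ gives $s\langle x_0,x_0\rangle^2\le E$, contrary to the choice of $d$.

So (i) and (ii) both hold for all large $\omega$. $\square$

**Theorem 3.** *Let $s=4^k$, $0<\delta<1$ and $\eta>0$. There are a plant (10), a state $x_0$ and a time-varying gain $K(\cdot)$, exponentially stabilizing under all failures, such that*
$$J(K(\cdot),x_0)\le1+\eta,\qquad J(K,x_0)\ge\frac{\kappa_s-\eta}{1+\delta}\quad\text{for every constant gain }K.$$
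*In suitable state coordinates, both inequalities also hold for the mean cost over a standard Gaussian initial state.*

**Proof.** Take the data of Lemma 3. By (i), $(A,B_1)$ is controllable. For $t\ge T$, use the gain of Theorem 1 computed with $\varepsilon=1$, and let $P_\infty$ be its matrix $P_\chi$. This cost bound remains valid for $\varepsilon\le1$. On $[0,T]$, solve
$$-\dot P=A^TP+PA-Pb_{j(t)}b_{j(t)}^TP,\qquad P(T)=P_\infty.$$
The form $P(0)$ gives the minimum of $\int_0^Tv^2dt+|x(T)|_{P_\infty}^2$ for $\dot x=Ax+b_{j(t)}v$. Steering the state to zero at time $T$ shows that $P(0)\le W^{-1}$.

On $[0,T]$, apply
$$v=-b_{j(t)}^TPx,\qquad u_{j(t)}=\frac v{1-\delta^2},\qquad u_{s+1}=-v,$$
with all other commands zero. Write $u_{j(t)}^F=v+e$. By (8),
$$\frac d{dt}x^TPx=-v^2-2ve\le-\theta^{-1}(\mathbf 1^Tu^F)^2.$$
Consequently, for every initial state $\xi$,
$$J(K(\cdot),\xi)\le\xi^TW^{-1}\xi+C\varepsilon|\xi|^2, \tag{15}$$
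with $C$ independent of $\varepsilon$. This gives the upper bound for small $\varepsilon$.

For a constant gain $K$ of finite cost, let $L$ be the first $s$ rows of $\bar\Delta K$. The lower bound follows from (11) and Lemma 3(ii).

Finally, let the initial state be $\xi=g_0x_0+\sigma g_1$, where $g_0\in\mathbb R$ and $g_1\in\mathbb R^n$ are independent standard Gaussians. Its covariance is $\Sigma=x_0x_0^T+\sigma^2I$. Fix $\sigma>0$ so that $\operatorname{tr}(W^{-1}\Sigma)<1+\eta$. Then (15) gives the upper bound on the mean for small $\varepsilon$.

If a constant gain has finite mean cost, then $A+B_1L$ is Hurwitz. The function $\mathcal I(L,\cdot)$ is convex and homogeneous of degree two. Jensen's inequality gives
$$\mathcal E\,\mathcal I(L,\xi)\ge\mathcal E\,\mathcal I(L,g_0x_0)=\mathcal I(L,x_0), \tag{16}$$
and the lower bound follows as before. The coordinates $\Sigma^{-1/2}x$ make $\xi$ standard. $\square$

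For small $\delta$, the loss of constant gains does not rely on fast switching. Let $J^{\rm ti}\le J$ be the largest cost under the three time-invariant failures
$$\phi_j(u_j)=0,\qquad\phi_j(u_j)=\delta|u_j|,\qquad\phi_j(u_j)=-\delta|u_j|,$$
the same choice being made for all $j\le s$. These failures belong literally to the model of [7].

**Theorem 4.** *Fix $s=4^k$ and $\eta>0$. Consider the plant of Theorem 2 with $\xi$ uniform on $\{b_1,\dots,b_s\}$, or that of Theorem 3 with $\xi$ Gaussian. For all sufficiently small $\delta$, every constant gain satisfies $\mathcal EJ^{\rm ti}(K,\xi)\ge\kappa_s-2\eta$.*

**Proof.** In both cases $A$, $B_1$ and the law of $\xi$ do not depend on $\delta$. The arguments for (12) and (16) show that
$$\mathcal E\,\mathcal I(L,\xi)\ge\kappa_s-\eta \tag{17}$$
whenever $A+B_1L$ has no eigenvalue with positive real part, since then $e^{-At}e^{(A+B_1L)t}\to0$.

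Suppose that gains $K$ violate the theorem along a sequence $\delta\to0$. Let $L$ be the first $s$ rows of $K$, and put $c=\mathbf 1^TK/\delta$. The failure $\phi=0$ shows that $A+B_1L$ is Hurwitz. Under the other two failures, with trajectories $x^\pm$, the costs are at least
$$(1-\delta^2)\int\big(cx^\pm\pm\|Lx^\pm\|_1\big)^2dt. \tag{18}$$

We claim that $r=\|L\|+|c|$ is bounded. Otherwise, along a subsequence, $r\to\infty$ and $(c,L)/r\to(\bar c,\bar L)\ne0$. With positive probability, $\bar c\xi\pm\|\bar L\xi\|_1\ne0$ for one of the signs. Since $|\dot x^\pm|\le Cr|x^\pm|$, the corresponding integrand stays of order $r^2$ for a time of order $1/r$. By Fatou's lemma the mean cost tends to infinity, which proves the claim.

Pass to a subsequence along which $(c,L)$ converges, and keep the same names for the limit. Both $x^\pm$ converge locally uniformly to $x=e^{(A+B_1L)t}\xi$, and $A+B_1L$ has no eigenvalue with positive real part. Averaging the two costs (18) and using Fatou's lemma,
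$$\liminf\mathcal EJ^{\rm ti}(K,\xi)\ge\mathcal E\int\big((cx)^2+\|Lx\|_1^2\big)\,dt.$$
By (17), the right side is at least $\kappa_s-\eta$, a contradiction. $\square$

### 3.5 The matching upper bound

We now construct a linear controller that attains the factor $\kappa_s$ as $\delta\to0$. It follows a failure-free optimal trajectory, and uses fast integral action to keep the failures from moving the state.

**Theorem 5.** *Suppose that $a=\delta^{2/3}<1/2$. Every plant admits a linear time-invariant controller $\mathcal C$ of order $n$, initialized at $\zeta(0)=x_0$, such that for all $x_0$*
$$J(\mathcal C,x_0)\le\frac{1+8a}{(1-\delta)(1-2a)^2}\,\kappa_\chi\,J^*(x_0),\qquad\kappa_\chi=\frac{(1+\sqrt\chi)^2}4\le\kappa_s.$$

**Proof.** *Step 1: the reference trajectory.* For pairs $z=(x,v)$ of $L^2$ signals, define the norms
$$\|z\|_0^2=\|x\|_Q^2+\|v\|_R^2+\|v\|_M^2,\qquad\|z\|_\nu^2=\|x\|_Q^2+\|v\|_R^2+\|\nu(v)\|^2.$$
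By (5), $\|z\|_0\le\|z\|_\nu\le\sqrt\chi\|z\|_0$.

Let $\hat z=(\hat x,\hat v)$ minimize $\|z\|_0$ subject to $\dot x=Ax+Bv$ and $x(0)=x_0$. Then $\hat v=F\hat x$, where $F=-(R+M)^{-1}B^TP$ and $P$ solves the corresponding Riccati equation. The matrix $A_F=A+BF$ is Hurwitz.

Take any controller of finite cost $J$, and let $z$ be its trajectory in Lemma 1. Since $\nu(u)\ge\nu(v)$, (7) gives $(1-\delta)\|z\|_\nu^2\le J$. By optimality, $z-\hat z$ is orthogonal to $\hat z$ for $\|\cdot\|_0$. Hence $\|2\hat z-z\|_0=\|z\|_0$, and
$$2\|\hat z\|_\nu\le\|z\|_\nu+\|2\hat z-z\|_\nu\le(1+\sqrt\chi)\|z\|_\nu.$$
Taking the infimum over controllers,
$$\|\hat z\|_\nu^2\le\frac{\kappa_\chi J^*(x_0)}{1-\delta},\qquad\|\hat z\|_0^2\le\frac{J^*(x_0)}{1-\delta}. \tag{19}$$

*Step 2: the controller.* Put $r=\chi/a^2$ and $H=R+rM$. With $^+$ denoting the pseudoinverse, let
$$N=H^{-1}B^T(BH^{-1}B^T)^+,\qquad\Pi=NB.$$
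Then $\Pi$ is an $H$-orthogonal projection, $B\Pi=B$ and $\Pi N=N$. For large $\omega$, use
$$u=Fx-q,\qquad q=\omega N(x-\zeta),\qquad\dot\zeta=A_Fx,\qquad\zeta(0)=x_0.$$
Write $u^F=u+w$. The closed loop satisfies
$$\dot x=A_Fx+B(w-q),\qquad\dot q=\omega(\Pi w-q),\qquad q(0)=0.$$
Until the end of Step 3, signal norms are taken over an arbitrary interval $[0,T]$. The constants may depend on the plant, but not on $\omega$, $T$, $x_0$ or the failure.

We have
$$\frac1\omega\frac d{dt}|q|_H^2=|\Pi w|_H^2-|q|_H^2-|\Pi w-q|_H^2.$$
Integrating, and using that $w-\Pi w$ is $H$-orthogonal to $\Pi w-q$, we get
$$\|q\|_H\le\|w\|_H,\qquad\|w-q\|_H\le\|w\|_H. \tag{20}$$
Let $y=x-\hat x$. Since $B(w-q)=B\dot q/\omega$, the signal $y-Bq/\omega$ is the response of the stable system $A_F$ to the input $A_FBq/\omega$, from zero initial state. Therefore
$$\|y\|\le C\|w\|_H/\omega. \tag{21}$$

*Step 3: the size of the failure signal.* Define a seminorm by $\mu(u)^2=\nu(u)^2+r\delta^2|u|_M^2$. Since $|w_j|\le\gamma_j|u_j|$, we have $|w|_H\le\mu(u)$. By (5) and $\delta^2=a^3$,
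$$\mu(q)^2\le(\chi+r\delta^2)|q|_M^2\le(a^2+a^3)|q|_H^2.$$
Now $u=\hat v+Fy-q$, and $\sqrt{a^2+a^3}<3a/2$. For large $\omega$, (20) and (21) give $\|w\|_H\le\|\mu(\hat v)\|+\frac32a\|w\|_H$. Letting $T\to\infty$,
$$\|w\|_H^2\le\big(1-\tfrac32a\big)^{-2}\big(\|\nu(\hat v)\|^2+\chi a\|\hat v\|_M^2\big). \tag{22}$$
In particular, $\|w\|_H\le C|x_0|$ and $\|y\|\le C|x_0|/\omega$.

*Step 4: the cost.* Put $d=w-q$, so that $x=\hat x+y$ and $u^F=\hat v+d+Fy$. The cost is
$$\|\hat x\|_Q^2+\|\hat v+d\|_R^2+O(|x_0|^2/\omega).$$
We integrate by parts, using that $q(0)=0$, $q$ is bounded and $\hat x\to0$:
$$\int\hat v^T(R+M)d\,dt=-\frac1\omega\int\hat x^TPB\dot q\,dt=\frac1\omega\int\dot{\hat x}^TPBq\,dt=O(|x_0|^2/\omega).$$
Also $-2\hat v^TMd\le r^{-1}|\hat v|_M^2+r|d|_M^2$. Thus
$$\|\hat v+d\|_R^2\le\|\hat v\|_R^2+\|d\|_H^2+r^{-1}\|\hat v\|_M^2+O(|x_0|^2/\omega).$$
By (20) and (22),
$$J(\mathcal C,x_0)\le\big(1-\tfrac32a\big)^{-2}\Big(\|\hat z\|_\nu^2+(\chi a+r^{-1})\|\hat z\|_0^2\Big)+O(|x_0|^2/\omega).$$
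Here $\chi a+r^{-1}\le2\chi a\le8a\kappa_\chi$, and we apply (19). Since $J^*(x_0)\ge x_0^TP_1x_0$ with $P_1>0$, the last term is absorbed for large $\omega$ on replacing $\frac32a$ by $2a$. $\square$

The main result collects these bounds.

**Theorem 6.** *Let $0<\delta<1$.*

(i) *For every $s$, $\;s/32\le\rho(s,\delta)\le s$. As $s\to\infty$, $\;\rho(s,\delta)\ge(1-o(1))\dfrac s{4(1+\delta)}$.*

(ii) *For $s=4^k$, with an absolute implied constant,*
$$\frac{\kappa_s}{1+\delta}\le\rho(s,\delta)\le\big(1+O(\delta^{2/3})\big)\kappa_s.$$
*In particular, $\displaystyle\lim_{\delta\to0}\rho(s,\delta)=\frac{(1+\sqrt s)^2}4$ for these $s$.*

**Proof.** Theorem 1 gives $\rho\le s\le4\kappa_s$. This and Theorem 5 give the upper bound in (ii). Theorem 2, with $\eta\to0$, gives the lower bound.

The function $\rho$ is nondecreasing in $s$, because we may add degradable actuators with zero columns in $B$ and uncoupled weights. Comparing with the largest power of four not exceeding $s$, and using $\rho\ge1$ for $s<4$, we get $\rho\ge s/32$. By the prime number theorem for arithmetic progressions, there is a prime $p\equiv1\pmod4$ with $(1-o(1))s\le p<s$. Remark 1 then gives the asymptotic bound. $\square$

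The limit in (ii) is taken after the supremum over plants. For a fixed $R$, the matrices $P_1$ and $P_\chi$ have the same limit as $\delta\to0$, so the price tends to one. A weight that becomes nearly singular, as in (10), is therefore unavoidable.

## 4 Conclusions

For the sector model of actuator failures, we have determined the order of the worst-case price of linear feedback, which is the number $s$ of degradable actuators. For $s=4^k$, its exact value in the limit of small degradation is $(1+\sqrt s)^2/4$. The lower bounds concern the true worst-case cost, so they cannot be removed by a better LMI, multiplier or Lyapunov function.

The results also locate the trade-off between reliability and the control weight suggested in [7]. For a single subsystem with known matrices, the size of the weight imposes no restriction, and with a diagonal weight one Riccati equation is optimal. Coupling between degradable actuators is what makes linear feedback expensive.

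The exact price for a fixed $\delta$, and the exact price of constant gains, remain open. For $s=4^k$, both lie between $\kappa_s/(1+\delta)$ and $s$. Our upper bounds do not cover polytopic uncertainty or nonzero interconnections.
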